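# The Causal Core of a Hidden Markov Model: Identifying Disease-Causative Features from One Population and One Label

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal hidden Markov model explains a sequence of medical images by disease-causative hidden variables and by spurious ones, which evolve independently given the patient's attributes. Existing guarantees for separating the two require diverse populations, non-Gaussian dynamics or rank conditions. We replace these by an overlap condition, which holds for every positive joint density and for staged irreversible progression. We prove that the common part of the causative blocks of all models of the data is itself the causative block of a model. We call it the *causal core*. Consequently, any two minimal models agree on both blocks up to bijections, for arbitrary measurable encoders. This holds even with one population, two visits and one binary label. The forecast based on the core is minimax over the spurious shifts of all models consistent with the data, and approximate fits selected by an information criterion recover the core. An example shows that overlap cannot be omitted.

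## 1. Introduction

Early forecasts of an irreversible disease are made from a few images, and they must remain valid outside the training population. For this purpose Li et al. [1] introduced the causal hidden Markov model (Causal-HMM). Some of its hidden variables drive the disease, while others only correlate with it through personal attributes. A forecast that reads only the first group is protected against changes in the second, provided that the first group can be found from data.

Guarantees that it can be found are of two main kinds. The first, which includes the theorem of [1], assumes exponential families whose parameters vary with full rank across populations. The theorem of [1] also assumes a bijective label map. The second kind assumes smooth mixing together with non-Gaussianity or rank conditions on derivatives. Both are hard to justify for a single cohort with one binary label at the end of follow-up.

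We ask what such data determine without these conditions. Two fitted models may split the image along unrelated nonlinear coordinates, and each may include something spurious in its causative block. One would like to keep only what the two blocks share. However, the common part of two independent factors of a probability space need not have an independent complement (Section 5.3), so a smallest valid block need not exist. We prove that it exists whenever the visits overlap. Our contributions are the following.

- **Identifiability.** There is a smallest causative block. It and its spurious complement are determined by the observed law, and every other model differs from them in an explicit way (Theorem 4.4).
- **Forecasting.** The core gives the minimax forecast under spurious shifts, without knowledge of which model is true (Theorem 4.6).
- **Learning.** Every sequence of fits converging in total variation retains the core, and an information criterion removes the spurious processes (Theorem 4.7).

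## 2. Related Work

The analyses in [1, 2] extend the auxiliary-variable theorem of Khemakhem et al. [3]. Temporal nonlinear ICA replaces auxiliary variables by dependence over time. It requires smoothness and either excludes quasi-Gaussian sources [4, 5] or imposes linear independence on derivatives of log-densities [6].

Other works identify task-relevant blocks. Liu et al. [7] assume a smooth invertible generator and a spanning condition on its Jacobian. Fu et al. [8] use injective conditional operators and an observed signal aligned with the target block. Zheng et al. [9] use sparsity. Some of these results identify single coordinates or allow interacting blocks, which we do not. Closest in spirit, Trimponias and Dietterich [10] show that a Markov decision process has a unique maximal exogenous subspace under linear mixing. In our problem the competing decompositions share no coordinate system.

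Mathematically, our theorem is related to McKenzie's refinement theorem for relational structures [11] and to decomposition theorems for metric spaces [12] and metric measure spaces [13]. From graph products we borrow the idea of first merging indistinguishable points and then using connectivity. The proof also uses the classical Perron–Frobenius argument for integral operators and the convergence of iterated conditional expectations. We know of no earlier existence theorem for a smallest label-carrying independent factor on general state spaces.

## 3. Preliminaries

All spaces are standard Borel and all maps are Borel. Fix a probability measure $\mu$ on the image space $\mathcal X$. For maps $g,g'$ on $\mathcal X$, write $g\preceq g'$ if $g$ is $\mu$-a.e. a function of $g'$. Write $g\simeq g'$ if also $g'\preceq g$. Thus $g\simeq g'$ means that the maps differ by a bijection between sets of full measure, which is the usual notion of block identifiability.

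Up to $\simeq$, maps correspond to $\mu$-complete sub-$\sigma$-fields. We write $g\wedge g'$ for a map generating the intersection of the two $\sigma$-fields.

**Fact 3.1.** *Suppose that $g'\preceq g\preceq(g',g'')$, and that $g$ and $g''$ are independent under a measure equivalent to $\mu$. Then $g'\simeq g$.*

Indeed, a bounded function $F$ of $g$ satisfies $F=\mathbb E[F\mid g',g'']=\mathbb E[F\mid g']$.

## 4. Methodology

**Problem Setup & Notations.** A patient record is $(B,X_1,\dots,X_T,Y)$, with law $P$. Here $B$ collects the attributes from all visits and may be constant, $X_t\in\mathcal X$ is an image, and $Y$ is the target. Bold letters denote whole sequences, and the subscript $-t$ omits visit $t$. The rest of the record at visit $t$ is $R_t=(X_{-t},Y)$.

Let $P_b$ be the law given $B=b$. For $\beta=(b,t)$, let $\mu_\beta$ and $\nu_\beta$ be the laws of $X_t$ and $R_t$ under $P_b$. Let $\mu$ be the law of $X_1$. "Almost every $\beta$" means every $t$ and almost every $b$.

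**Outline.** Section 4.1 defines the models, Section 4.2 gives the rule for choosing among them, and Section 4.3 states the guarantees. The main proofs are in the supplement.

### 4.1. Causal Hidden Markov Model

The Causal-HMM has three hidden chains $s_t,v_t,z_t$, independent given $B$. All three generate the image. The chain $v_t$ generates clinical measurements $A_t$, and $(s_t,v_t)$ generates the final label $y$. Until Corollary 4.5 we merge $s$ and $v$ into one block and let $Y$ be the label together with any clinical measurements. We use only two properties of the model.

**Definition 4.1 (Representation).** Let $s,z$ be maps on $\mathcal X$, and put $S_t=s(X_t)$ and $Z_t=z(X_t)$. The pair $(s,z)$ is a *representation* of $P$ if, under $P_b$ for almost every $b$:

- **(R1)** $X_t\perp R_t\mid(S_t,Z_t)$ for every $t$;
- **(R2)** $(\mathbf S,Y)\perp\mathbf Z$.

A Causal-HMM with an injective image map gives a representation. So does one with non-additive image noise from which the hidden state can be decoded. Additive noise of known law is handled as in [3]: if its characteristic function is nonzero on a dense set, the observed law determines the law of the noise-free record, and we take the latter as $P$.

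**Assumption 4.2 (Overlap).** For almost every $\beta=(b,t)$:

- **(O1)** $\mu_\beta$ and $\mu$ have the same null sets.
- **(O2)** Under $P_b$, the pair $(X_t,R_t)$ has a density $\ell_\beta(x,r)$ with respect to $\mu_\beta\otimes\nu_\beta$.
- **(O3)** If events $\{X_t\in E\}$ and $\{R_t\in F\}$ coincide $P_b$-a.s., they have probability $0$ or $1$.

Condition (O3) says that an image and the rest of the record have no common part in the sense of Gács and Körner [14]. All three conditions hold if $P_b$ is equivalent to the product of $\mu^{\otimes T}$ and a law for $Y$. They also allow many forbidden transitions (Section 5.2).

### 4.2. Learning Method

There is a smallest map $h$ such that $X_t\perp R_t\mid h(X_t)$ for almost every $\beta$ (Lemma A.1). It keeps exactly the part of an image that is informative about the rest of the record. Condition (R1) is equivalent to $h\preceq(s,z)$.

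**Definition 4.3.** A representation is *reduced* if $(s,z)\simeq h$. It is *minimal* if it is reduced and there is no decomposition $s\simeq(s',e)$ with $e$ nonconstant and $(\mathbf S',Y)\perp\mathbf E$ given $B$.

So a minimal model does not count as causative a subprocess that is independent of both the target and the rest of the block.

To learn such a model, fit the likelihood and choose, among the nearly optimal fits, one that minimizes

$$J(P,s)=\sum_{t=1}^T I(S_t;\,S_{-t},Y\mid B).$$

Here $P$ is the fitted law and $I$ is conditional mutual information. The criterion depends only on the fitted prior and target model.

### 4.3. Identifiability of Disease-Causative Features

Assumption 4.2 is in force throughout this section.

**Theorem 4.4 (Identifiability).** *There is a reduced representation $(c,w)$ with the following properties.*

*(a) Every representation $(s,z)$ satisfies $c\preceq s$ and $z\wedge h\preceq w$.*

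*(b) For every reduced representation $(s,z)$ there is a map $e$ such that*

$$s\simeq(c,e),\qquad w\simeq(e,z),$$

*and $(\mathbf C,Y)$, $\mathbf E$, $\mathbf Z$ are mutually independent given $B$.*

*(c) A representation $(s,z)$ is minimal if and only if $s\simeq c$ and $z\simeq w$.*

*(d) If the hidden sequence of some representation is Markov given $B$, then so are $\mathbf C$ and $\mathbf W$.*

We call $c$ the **causal core**.

**Remark 1.** Part (c) says that a minimal true model and a minimal fitted model agree on both blocks. Part (b) describes the whole ambiguity without minimality. It consists of a process $\mathbf E$ that is independent of everything else and can be assigned to either block without changing the observed law.

The three blocks of [1] are separated as well.

**Corollary 4.5.** *Consider triples $(s,v,z)$ such that $((s,v),z)$ is minimal for the target $(\mathbf A,y)$ and $(v,(s,z))$ is minimal for the target $\mathbf A$. If overlap holds for $(\mathbf A,y)$, any two such triples satisfy $s\simeq\tilde s$, $v\simeq\tilde v$ and $z\simeq\tilde z$.*

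*Proof.* Overlap passes to the smaller target. Theorem 4.4(c) determines $v$, $z$, $(s,v)$ and $(s,z)$. The three blocks are independent under $\mu_\beta$, so $s\simeq(s,v)\wedge(s,z)$. ∎

Call a law $Q$ of the record a *spurious shift* if every image has law $\ll\mu$ under $Q$, and $(B,\mathbf S,Y)$ keeps its law for **at least one** representation $(s,z)$ of $P$. Everything else may change. We include all representations because the data do not reveal which is true. Let $B'$ be a function of $B$, possibly constant, that is available at deployment.

**Theorem 4.6 (Forecasting).** *For every $t\le T$ and every loss $L\ge0$,*

$$\inf_g\ \sup_{Q}\ \mathbb E_Q\,L\big(g(X_{1:t},B'),Y\big)=\inf_{g_0}\ \mathbb E_P\,L\big(g_0(C_{1:t},B'),Y\big),$$

*where $Q$ ranges over all spurious shifts. Every forecast $g_0(C_{1:t},B')$ has the same risk under all of them.*

Say that maps $g^m$ *recover* $g$ if every bounded function of $g$ is an $L^1(\mu)$ limit of functions of $g^m$.

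**Theorem 4.7 (Learning).** *Let $P^m\to P$ in total variation, where each $P^m$ satisfies (O2) and has the same law of $B$ as $P$. Let $(s^m,z^m)$ be a representation of $P^m$.*

*(a) The maps $s^m$ recover $c$, and $\liminf_m J(P^m,s^m)\ge J(P,c)$.*

*(b) If $J(P^m,s^m)\to J(P,c)<\infty$, then the maps $z^m$ recover $w$. Moreover, for bounded $F$ and uniformly bounded $G_m$,*

$$\mathbb E_P\big|\operatorname{Cov}_P\big(F(\mathbf W),\,G_m(\mathbf S^m,Y)\mid B\big)\big|\to0 .$$

**Remark 2.** By Pinsker's inequality, a vanishing likelihood gap implies convergence in total variation. If the model class contains the core representation and $J(P,c)<\infty$, the rule of Section 4.2 with vanishing tolerance therefore satisfies the hypothesis of (b).

## 5. Examples and Analysis

### 5.1. Gaussian Innovations

Minimality refers to all measurable decompositions. For Gaussian innovations it reduces to a linear condition.

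**Proposition 5.1.** *Assume overlap, and let $(s,z)$ be reduced with $S_t\in\mathbb R^d$. Suppose that, for a set of $b$ of positive probability, $S_2=F_b(S_1)+\eta$ under $P_b$. Here $F_b$ is a diffeomorphism of $\mathbb R^d$, and $\eta\sim\mathcal N(0,\Sigma_b)$ is nondegenerate and independent of $S_1$. Then $c$ and $e$ in Theorem 4.4(b) can be taken to be complementary linear functions of $s$.*

*Proof.* Fix a typical such $b$ and drop it from the notation. By (O1), the law of $S_1$ is equivalent to Lebesgue measure. Let $V_c$ and $V_e$ be the spaces of vectors $a$ for which $\langle a,s\rangle$ is a function of $c$ and of $e$, respectively.

Draw $u,u'$ independently from the law of $S_1$. Let $u''$ have the $c$-part of $u'$ and the $e$-part of $u$. The transition laws from $u$ and $u''$ differ only in their $c$-factor, so their log-likelihood ratio is a function of $c$. This ratio is affine with slope $\Sigma^{-1}(F(u)-F(u''))$, which therefore lies in $V_c$. Likewise $\Sigma^{-1}(F(u'')-F(u'))\in V_e$.

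Since $F(u)-F(u')$ has a density, $V_c+V_e=\mathbb R^d$. Independence makes the sum direct. By Fact 3.1, $V_c$ generates $c$ and $V_e$ generates $e$. ∎

For example, take two visits, no attributes, and the stationary chain

$$S_2=MS_1+\eta,\qquad M=\begin{pmatrix}1/2&0\\1&1/2\end{pmatrix},\qquad\eta\sim\mathcal N(0,I).$$

Let $\mathbf Z$ be an independent copy of $\mathbf S$, and let $X_t=f(S_t,Z_t)$ for any injective $f$. Let $Y$ be a logistic label on the first coordinate of $S_2$.

Overlap holds, and the representation is reduced because $M$ is invertible. A linear split of $\mathbf S$ into two independent scalar processes would diagonalize $M$, which is impossible. The core is not constant, because $Y$ depends on $\mathbf S$. Hence $s$ and $z$ are both identified.

The conditions of [1, 3–5] fail here. The images alone cannot distinguish $(S,Z)$ from its rotations, and regression of the label reveals only one coordinate of $S$. The example also shows that the core includes variables downstream of the disease process when they are dynamically tied to it.

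### 5.2. Irreversible Progression

Let the disease have finitely many stages, all possible at the first visit. At each visit it stays or advances one stage, both with positive probability, until the last stage. Let the spurious chain have positive initial and transition densities, let the image map be injective, and let both label values be possible at every stage.

Conditions (O1) and (O2) are immediate. Stages $i$ and $i+1$ at visit $t$ are both compatible with stage $i$ at all earlier visits and stage $i+1$ at all later ones. Linking adjacent stages in this way gives (O3).

### 5.3. Removing Overlap

Let $X_1=X_2$ be uniform on $\{1,\dots,6\}$, and let $Y=\mathbf 1\{X_1\le2\}$. Conditions (O1) and (O2) hold, but (O3) fails. The partitions

$$s:\ 12|34|56,\quad z:\ 135|246\qquad\text{and}\qquad\tilde s:\ 12|35|46,\quad\tilde z:\ 134|256$$

define two reduced representations. Both are minimal, since a three-valued variable has no decomposition into two nonconstant independent parts and $Y$ depends on it. Yet $s\not\simeq\tilde s$. Their common part $12|3456$ has no independent complement.

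## 6. Conclusion and Future Work

Under overlap, a longitudinal record determines a smallest disease-causative block and its spurious complement. This block gives the minimax forecast and is stable under approximate fitting. The results are at the population level and give no convergence rate. They also rely on a decodable hidden state, or on an earlier deconvolution step such as [3, 5]. Finite-sample rates and unrecorded confounders that act at every visit remain open.

## Supplementary Material

### A. The Product Structure

**Lemma A.1.** *Assume (O1) and (O2). There is a map $h$ such that, for every $g$, the relation $X_t\perp R_t\mid g(X_t)$ holds for almost every $\beta$ if and only if $h\preceq g$. Every full-measure set of $\beta$ contains a sequence $(\beta_i)$ such that $h\simeq\big(x\mapsto\ell_{\beta_i}(x,\cdot)\big)_i$.*

*Proof.* For $F$ in a countable generating algebra, let $m_{t,F}(x,b)$ be a jointly measurable version of $P(R_t\in F\mid X_t=x,B=b)$. The independence holds at $(b,t)$ exactly when all the $m_{t,F}(\cdot,b)$ are functions of $g$.

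The map $m(b)=(m_{t,F}(\cdot,b))_{t,F}$ takes values in the Polish space $L^2(\mu)^{\mathbb N}$. Let $\Sigma$ be the support of the law of $m(B)$. Let $h$ generate the $\sigma$-field of all coordinates of all points of $\Sigma$.

The square-integrable functions of $g$ form a closed subspace. So the coordinates of $m(b)$ lie in it for almost every $b$ if and only if $h\preceq g$. Finally, every full-measure set of $b$ has a countable subset whose image is a dense subset of $\Sigma$. ∎

For a representation, regard $r^s=(S_{-t},Y)$ and $r^z=Z_{-t}$ as functions of the value $r$ of $R_t$.

**Lemma A.2.** *Assume (O2), and let $(s,z)$ be a representation. For almost every $\beta$,*

$$\ell_\beta(x,r)=\ell^s(s(x),r^s)\,\ell^z(z(x),r^z)\quad\text{a.e.},\tag{1}$$

*where $\ell^s,\ell^z$ are the corresponding densities of the two blocks. The first factor equals both $\mathbb E_{\nu_\beta}[\ell_\beta(x,\cdot)\mid r^s]$ and $\mathbb E_{\mu_\beta}[\ell_\beta(\cdot,r)\mid s]$, and likewise for the second. If (O1) also holds, $(s\wedge h,z\wedge h)$ is a reduced representation.*

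*Proof.* Put $U_t=(S_t,Z_t)$. In $\mathbb E[g(Y)\prod_tg_t(X_t)]$, condition (R1) lets us replace $g_t(X_t)$ by $\mathbb E[g_t(X_t)\mid U_t]$, one visit at a time. So, given $(\mathbf U,Y)$, the images are independent, and the law of $X_t$ depends only on $U_t$.

The joint law of $(X_t,R_t)$ and the product of its marginals therefore arise, through the same kernel, from those of $(U_t,(U_{-t},Y))$. Hence $\ell_\beta$ is the density for the latter pair. By (R2), both of its measures are products over the two blocks. This gives (1), and integrating out one factor gives the conditional expectations.

The first expression shows that $x\mapsto\ell^s(s(x),\cdot)$ is a function of $h$. It is also a function of $s$, hence of $s\wedge h$. The same holds for $z$. By (1), $h\preceq(s\wedge h,z\wedge h)$. The reverse relation and (R2) are clear. ∎

Call $(s,z)$ a *splitting* if either $(s,z)$ or $(z,s)$ is a reduced representation. Fix splittings $(s^j,z^j)_{j\ge1}$, with repetitions allowed. Choose $(\beta_i)$ as in Lemma A.1, so that overlap, (R2) and (1) hold at each $\beta_i$ for all these splittings.

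For $\beta=\beta_i$, define in $L^2(\nu_\beta)$

$$\phi(x)=\sqrt{\ell_\beta(x,\cdot)},\qquad Kg=\int\phi(x)\langle\phi(x),g\rangle\,\mu_\beta(dx),\qquad k_n(x,x')=\langle K^n\phi(x),K^n\phi(x')\rangle .$$

The operator $K$ is positive semidefinite, has trace one and preserves nonnegativity. For almost every $x$, the vector $\phi(x)$ is a nonnegative unit vector orthogonal to $\ker K$.

Consider one of the splittings $(s,z)$. Since $r^s\perp r^z$ under $\nu_\beta$, identity (1) reads $\phi(x)=\phi^s(s(x))\otimes\phi^z(z(x))$ in the subspace $L^2(r^s)\otimes L^2(r^z)$. Since $s\perp z$ under $\mu_\beta$, we have $K=K^s\otimes K^z$ on this subspace, where $K^s,K^z$ are defined like $K$. Hence

$$K^n\phi(x)=(K^s)^n\phi^s(s(x))\otimes(K^z)^n\phi^z(z(x)).\tag{2}$$

Fix a full-measure set $\mathcal X_0$ on which these statements hold for all $i,j,n$, including the corresponding statements for the factors.

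**Lemma A.3.** *For all $x,x'\in\mathcal X_0$, we have $k_n(x,x')>0$ for all sufficiently large $n$.*

*Proof.* Let $\lambda>0$ be the top eigenvalue of $K$. If $g$ is a top eigenvector, then $\langle|g|,K|g|\rangle\ge\langle g,Kg\rangle$. So $|g|$, and hence the positive and negative parts of $g$, lie in the top eigenspace.

Let $\psi\ge0$ be a nonzero element of this eigenspace. Put $F=\{\psi>0\}$ and $E=\{x:\langle\phi(x),\psi\rangle>0\}$. For $x\notin E$, the function $\phi(x)$ vanishes on $F$. Integrating $K\psi=\lambda\psi$ over $F^c$ shows that $\phi(x)$ vanishes off $F$ for almost every $x\in E$. Thus $\{X_t\in E\}=\{R_t\in F\}$ almost surely, and (O3) gives $\psi>0$ a.e.

Every top eigenvector therefore has a strict constant sign, so $\lambda$ is simple. With $\|\psi\|=1$,

$$\lambda^{-2n}k_n(x,x')\to\langle\phi(x),\psi\rangle\langle\phi(x'),\psi\rangle>0 .\qquad∎$$

### B. Intersecting Causative Blocks

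For the fixed splittings, put $c=\bigwedge_js^j$ and $w=(z^j)_j$. We show that these two maps lose no information and that they are independent.

**Proposition B.1.** *$(c,w)\simeq h$.*

*Proof.* Clearly $(c,w)\preceq h$. By Lemma A.1, it suffices to fix $\beta=\beta_i$ and prove that $\phi\preceq(c,w)$.

Take $x,x'\in\mathcal X_0$ with $w(x)=w(x')$, and set $v=\phi(x)\otimes\phi(x')-\phi(x')\otimes\phi(x)$. For $p,q\in\mathcal X_0$ define

$$\Delta_n(p,q)=k_n(p,x)k_n(q,x')-k_n(p,x')k_n(q,x)=\big\langle\phi(p)\otimes\phi(q),\,(K\otimes K)^{2n}v\big\rangle .$$

*Step 1: $\Delta_0$ vanishes along paths.* Suppose that $s^j(p)=s^j(q)$. By (2), $k_n$ is the product of an $s^j$-factor and a $z^j$-factor. The first does not distinguish $p$ from $q$, and the second does not distinguish $x$ from $x'$. Hence $\Delta_n(p,q)=0$ for every $n$.

Now let $p_0,\dots,p_k\in\mathcal X_0$, where each consecutive pair agrees in some $s^j$. By Lemma A.3, for large $n$ all the numbers $k_n(p_l,x')$ are positive. The ratio $k_n(p_l,x)/k_n(p_l,x')$ is then independent of $l$. So $\Delta_n(p_0,p_k)=0$ for all $n\ge n_0$, for some $n_0$.

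By the spectral theorem, $\Delta_n(p_0,p_k)=\int\theta^n\,\sigma(d\theta)$ for a finite signed measure $\sigma$ on $[0,1]$. It has no mass at $0$, because $v\perp\ker(K\otimes K)$. Polynomial approximation gives $\theta^{n_0}\sigma=0$, so $\sigma=0$. In particular, $\Delta_0(p_0,p_k)=0$.

*Step 2: from paths to the common part.* Start a Markov chain $(p_k)$ from $\mu_\beta$, with transition operator

$$\Pi=\sum_j2^{-j}\,\mathbb E_{\mu_\beta}[\,\cdot\mid s^j].$$

Its paths almost surely satisfy the hypothesis of Step 1. The operator $\Pi$ is a positive semidefinite contraction whose fixed vectors are the functions of $c$. Hence $\Pi^k\to\mathbb E_{\mu_\beta}[\,\cdot\mid c]$ strongly.

The function $\Delta_0^2$ is a finite sum of products of a bounded function of $p$ and a bounded function of $q$. Therefore

$$0=\mathbb E\,\Delta_0(p_0,p_k)^2\ \longrightarrow\ \mathbb E\,\Delta_0(p,q)^2,$$

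where $p,q$ are conditionally independent draws from $\mu_\beta$ with the same value of $c$. So $\phi(p)\otimes\phi(q)\perp v$ almost surely.

*Step 3: setting $(p,q)=(x,x')$.* Let $\mathcal N$ be the closed span of all the vectors $v$, as $(x,x')$ varies. By separability, Step 2 gives $\phi(p)\otimes\phi(q)\perp\mathcal N$ almost surely.

Let $V_\gamma$ be the support of the conditional law of $\phi$ given $c=\gamma$. By continuity, for almost every $\gamma$ we have $u\otimes u'\perp\mathcal N$ for **all** $u,u'\in V_\gamma$. Let $\mathcal X_1\subset\mathcal X_0$ be a full-measure set on which $c(x)$ is such a value and $\phi(x)\in V_{c(x)}$.

If $x,x'\in\mathcal X_1$ agree in both $c$ and $w$, then

$$0=\langle\phi(x)\otimes\phi(x'),v\rangle=1-\langle\phi(x),\phi(x')\rangle^2 .$$

Both vectors are nonnegative unit vectors, so they are equal. Thus $\phi$ is constant on the fibres of $(c,w)$ in $\mathcal X_1$, and $\phi\preceq(c,w)$. ∎

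**Proposition B.2.** *If all the $(s^j,z^j)$ are reduced representations, then $(\mathbf C,Y)\perp\mathbf W$ under $P_b$ for almost every $b$.*

*Proof.* Fix $b$ for which (O1) holds and (R1), (R2) hold for all $j$.

*Step 1: a coupling.* Draw records $\omega_0,\omega_0',\xi_1,\xi_2,\dots$ independently from $P_b$. Independently draw indices $j_1,j_2,\dots$ with $\Pr(j_k=j)=2^{-j}$.

With $j=j_k$, form $\omega_k$ as follows. Keep $(\mathbf S^j,Y)$ from $\omega_{k-1}$ and take $\mathbf Z^j$ from $\xi_k$. Then redraw the images from their conditional law given these values. Form $\omega_k'$ from $\omega_{k-1}'$ in the same way, using the same $j_k$ and $\xi_k$.

By (R2), each $\omega_k$ and each $\omega_k'$ has law $P_b$. Since $c\preceq s^j$ for all $j$, the value of $(\mathbf C,Y)$ is constant along $(\omega_k)$. Also, $\omega_k'$ is independent of $\omega_0$.

*Step 2: a monotone quantity.* Fix a visit $t$, an index $i$ and an exponent $n$. Put $u=K^n\phi/\|K^n\phi\|$. By (2), for each $j$ we have $u=u^{s^j}\otimes u^{z^j}$, where the factors are nonnegative unit vectors.

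Let $\rho_k\in[0,1]$ be the inner product of the vectors $u$ at the $t$-th images of $\omega_k$ and $\omega_k'$. Let $\rho_k^j\in[0,1]$ be the inner product of their $z^j$-factors.

A step with $j_{k+1}=j$ keeps the $s^j$-factors and makes the $z^j$-factors equal. Hence $\rho_k=\rho_{k+1}\rho_k^j$. So $\rho_k$ is nondecreasing, and

$$\rho_{k+1}-\rho_k=\rho_{k+1}(1-\rho_k^j)\ge\rho_0(1-\rho_k^j).$$

Since $j_{k+1}$ is independent of the past, summing gives

$$\sum_k\sum_j2^{-j}\,\mathbb E\big[\rho_0(1-\rho_k^j)\big]\le1 .$$

Thus, for each $j$, the distance between the two $z^j$-factors tends to zero in probability on the event $\{\rho_0>0\}$.

*Step 3: the two copies of $\mathbf W$ merge.* Let $g$ be a bounded function of $\phi^{z^j}$, evaluated at visit $t$. The map $\phi^{z^j}\mapsto u^{z^j}$ is injective on nonnegative unit vectors orthogonal to $\ker K^{z^j}$. An injective Borel map has a Borel inverse, so $g$ is a function of $u^{z^j}$.

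The laws of $\omega_k$ and $\omega_k'$ do not depend on $k$. Approximating $g$ in $L^1$ by bounded Lipschitz functions of $u^{z^j}$ therefore gives

$$\limsup_k\mathbb E|g(\omega_k)-g(\omega_k')|\le2\|g\|_\infty\Pr(\rho_0=0).$$

The left side does not depend on $n$. By Lemma A.3, the right side tends to zero as $n\to\infty$.

The bounded functions $g$ with $\mathbb E|g(\omega_k)-g(\omega_k')|\to0$ form an algebra that is closed under bounded $L^1$ limits. As $i$ varies, the maps $\phi^{z^j}$ generate $z^j$. Indeed, together with $s^j$ they generate $h$, and Fact 3.1 applies. So the algebra contains every bounded function of $\mathbf W$.

*Step 4: independence.* For bounded $f=f(\mathbf C,Y)$ and $g=g(\mathbf W)$,

$$\mathbb E_{P_b}[fg]=\mathbb E[f(\omega_0)g(\omega_k)]=\mathbb E[f(\omega_0)g(\omega_k')]+o(1)=\mathbb E_{P_b}f\cdot\mathbb E_{P_b}g+o(1).$$

Letting $k\to\infty$ finishes the proof. ∎

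### C. Proof of Theorem 4.4

**(a)** The family of reduced representations is nonempty, since it contains $(h,\text{constant})$. As $L^2(\mu)$ is separable, some countable subfamily has the same intersection of first $\sigma$-fields and the same join of second $\sigma$-fields as the whole family.

Define $(c,w)$ from this subfamily. By Propositions B.1 and B.2, it is a reduced representation. For any representation $(s,z)$, Lemma A.2 then gives $c\preceq s\wedge h\preceq s$ and $z\wedge h\preceq w$.

**(b)** Apply Proposition B.1 to the two splittings $(s,z)$ and $(w,c)$. With $e=s\wedge w$, it gives $(e,z,c)\simeq h$. We have $(c,e)\preceq s$ and $s\perp z$ under $\mu_\beta$, so Fact 3.1 gives $s\simeq(c,e)$. In the same way, $(e,z)\preceq w$ and $w\perp c$ give $w\simeq(e,z)$.

Given $B$, we have $\mathbf E\perp\mathbf Z$ because $e\preceq s$. We also have $(\mathbf E,\mathbf Z)\perp(\mathbf C,Y)$ because $(e,z)\simeq w$. These two relations give mutual independence.

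**(c)** If $(s,z)$ is minimal, the map $e$ in (b) is constant, so $s\simeq c$ and $z\simeq w$.

Conversely, suppose that $c\simeq(s',e)$ with $(\mathbf S',Y)\perp\mathbf E$ given $B$. Then $(s',(e,w))$ is a representation, so $e\preceq c\preceq s'$ by (a). As $e$ is independent of $s'$, it is constant.

**(d)** Let $U_t$ be the Markov hidden state, and put $H_t=h(X_t)$, a function of $U_t$. Under $P_b$, the conditional law of $(H_{<t},H_{>t})$ given $U_t$ is a product. By the definition of $h$, it equals the conditional law given $H_t$. So $\mathbf H$ is Markov. Since $\mathbf H$ is the pair of independent sequences $(\mathbf C,\mathbf W)$, each of them is Markov. ∎

### D. Proof of Theorem 4.6

By Theorem 4.4(a), every spurious shift preserves the law of $(B,\mathbf C,Y)$. This proves the last assertion and the inequality "$\le$".

For the converse, fix a typical $b_0$ and define $Q^*$ as follows. Draw $(B,\mathbf C,Y)$ from $P$, and independently draw $\mathbf W$ from $P_{b_0}$. Then draw each image $X_u$ from $P_{b_0}(\,\cdot\mid C_u,W_u)$, using fresh noise.

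By (O1) and (R2), the law of $(C_u,W_u)$ under $Q^*$ is equivalent to its law under $P_{b_0}$. So $X_u$ has law $\ll\mu$, and $c(X_u)=C_u$ almost surely. Hence $Q^*$ is a spurious shift.

Under $Q^*$, the images $X_{1:t}$ are a function of $C_{1:t}$ and of noise independent of $(B,\mathbf C,Y)$. Conditioning on that noise turns any forecast $g$ into a forecast $g_0$. So its risk is at least the right-hand side. ∎

### E. Proof of Theorem 4.7

It suffices to show that every subsequence has a further subsequence along which the conclusions hold. We may thus assume that $P_b^m\to P_b$ in total variation for almost every $b$. Choose $(\beta_i)$ as in Lemma A.1, among the values for which this convergence holds and Lemma A.2 applies to every $P^m$.

*Step 1: approximate factorization.* Fix $\beta=\beta_i$, and regard $\ell(x)=\ell_\beta(x,\cdot)$ as an element of $L^1(\nu_\beta)$. Put

$$a_i^m=\mathbb E_{\mu_\beta}[\ell\mid s^m],\qquad d_i^m=\mathbb E_{\mu_\beta}[\ell\mid z^m].$$

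We claim that $\ell-a_i^md_i^m\to0$ in measure with respect to $\pi=\mu_\beta\otimes\nu_\beta$.

Let $\Lambda$ be the law of $(X_t,R_t)$ under $P_b$. Define $\Lambda^m$ and $\pi^m$ in the same way from $P_b^m$. Let $\delta\to0$ bound both $\sup_A|\Lambda^m(A)-\Lambda(A)|$ and $\sup_A|\pi^m(A)-\pi(A)|$. On any sub-$\sigma$-field, let $f=d\Lambda/d\pi$ and $f'=d\Lambda^m/d\pi^m$. For $A=\{f\le N,\ f'>f+\varepsilon\}$,

$$\Lambda(A)+\delta\ge\int_A(f+\varepsilon)\,d\pi^m\ge\Lambda(A)+\varepsilon\pi(A)-(N+\varepsilon)\delta .$$

The opposite deviation is bounded in the same way, and $\pi(f>N)\le1/N$. So $f'-f\to0$ in $\pi$-measure, uniformly over sub-$\sigma$-fields.

Apply this to the full $\sigma$-field and to those generated by $(s^m(x),r)$ and $(z^m(x),r)$. There $f$ equals $\ell$, $a_i^m$ and $d_i^m$, respectively. By Lemma A.2, the three corresponding densities $f'$ satisfy the product identity outside a set of $\pi$-measure at most $\delta$. Since $a_i^m$ and $d_i^m$ have integral one, they are bounded in probability, and the claim follows.

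*Step 2: a limiting representation.* The conditional expectations of a fixed integrable variable $\ell$ in a separable Banach space form a tight family. To see this, choose simple $\ell_k$ with $\mathbb E\|\ell-\ell_k\|\le4^{-k}$. Every conditional expectation of $\ell$ is then, with probability at least $1-2^{-k}$, within $2^{-k}$ of the compact convex hull of the values of $\ell_k$.

Put $\hat s^m=(a_i^m)_i$ and $\hat z^m=(d_i^m)_i$, chosen as Borel functions of $s^m$ and $z^m$. By tightness and (O1), along a subsequence the law of $(x,\hat s^m,\hat z^m)$ under $\mu$ converges weakly. Call the limit $\tilde\mu$, with coordinates $(x,\hat s,\hat z)$. The first marginal is fixed, so the convergence is stable: test functions may be merely measurable in $x$ and dominated by an integrable function of $x$.

Enlarge the record by attaching to each $X_t$ a mark $(\hat S_t,\hat Z_t)$, drawn independently from $\tilde\mu(\,\cdot\mid X_t)$. By (O1) and repeated use of (O2), $P_b$ is absolutely continuous with respect to the product of $\mu^{\otimes T}$ and the law of $Y$ under $P_b$. Hence

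$$\big((X_t,\hat s^m(X_t),\hat z^m(X_t))_t,\ Y\big)$$

converges in law to the enlarged record under $P_b$, and therefore also under $P_b^m$. Independence is preserved by weak limits, so $(\hat s,\hat z)$ satisfies (R2).

The enlarged record satisfies (O1) and (O2) with the same densities $\ell_\beta$, so it has the same $h$. By Step 1, $\ell_{\beta_i}(x,\cdot)$ is $\tilde\mu$-a.s. the product of the $i$-th coordinates of $\hat s$ and $\hat z$. Hence $h\preceq(\hat s,\hat z)$, which is (R1).

By Lemma A.2, $(s,z)=(\hat s\wedge h,\hat z\wedge h)$ is a reduced representation of the enlarged record. Both maps are functions of $x$, so it is also a reduced representation of $P$.

*Step 3: conclusions.* Theorem 4.4 gives $c\preceq s\preceq\hat s$. So a bounded function of $c$ can be approximated in $L^1(\tilde\mu)$ by bounded continuous functions of $\hat s$. By stable convergence, the same functions of $\hat s^m$ approximate it in $L^1(\mu)$. Thus the maps $s^m$ recover $c$.

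Write $s\simeq(c,e)$ as in Theorem 4.4(b). Data processing, weak lower semicontinuity of mutual information and Fatou's lemma give

$$\liminf_mJ(P^m,s^m)\ge J(P,s)=J(P,c)+\sum_tI(E_t;E_{-t}\mid B).$$

This proves (a).

Under the hypothesis of (b), the last sum vanishes. Then $e$ contributes the factor $1$ to every $\ell_\beta$ in (1), so $e\preceq h\preceq(c,z)$. As $e$ is independent of $(c,z)$, it is constant. Hence $w\simeq z\preceq\hat z$, and the maps $z^m$ recover $w$ by the argument used for $c$.

Finally, finite sums of products $\prod_tF_t(W_t)$ are dense among the functions of $\mathbf W$. So $F(\mathbf W)$ is an $L^1(P)$ limit of uniformly bounded functions of $\mathbf Z^m$. Under $P^m$, these have zero covariance with $G_m(\mathbf S^m,Y)$ given $B$. Convergence in total variation gives the last assertion. ∎
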